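# The Minimal Order of Recursive Filter Banks with Specified Composite Response: Zolotarev's Problem for N Bands

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many poles a bank of $N$ recursive filters needs in order to combine a flat composite response with a stopband level $e^{-T}$. The stopbands are fixed finite unions of frequency intervals, and no frequency lies in all of them. The least order (McMillan degree) is then $\kappa T+O(1)$, where $\kappa$ is the mass of a pole distribution that solves an equation for Green potentials. The same law holds for noncausal banks that sum to one, causal banks that sum to an allpass, and causal power complementary banks. For uniform specifications it is attained by translates of one prototype.**

When the channels occupy disjoint bands and no attenuation is required between them, $\kappa$ is the trace of the capacitance matrix of the bands. This extends the two-band law of Zolotarev, Cauer and Gonchar to every $N$. For equal, equally spaced bands we evaluate it in closed form.

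We also find the exact exponential rate at which a single complex rational function can approximate $N$ distinct constants on $N$ disjoint bands, with no constraint elsewhere. Here we prove the lower bound, and the matching upper bound follows from a theorem of Prokhorov.

## I. Introduction

A filter bank that splits a signal into bands must suppress each channel in its stopband, and the channels together must lose no part of the signal. The second requirement is a specification on the composite response. A designer wants the smallest system that meets both.

Dembo and Malah [1] studied this question for FIR filters. They showed that a uniform specification has an optimal solution that is a prototype translated filter bank (PTFB), and they gave methods for designing the prototype. Their argument uses the convexity of the problem in the filter coefficients. Recursive filters handle narrow transitions with much lower order, but the problem is not convex in their poles. Poles can also be shared among channels, so the order of the best bank is not evident from the orders of the best individual filters.

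For two channels the answer is classical. Zolotarev [2] solved the approximation problem on two intervals, and Cauer [3] turned the solution into the elliptic filter and its degree equation. Gonchar [4] showed that for two general sets the exponential rate is given by the capacity of the condenser they form. Later work on multiband filters [5] and on the computation of Zolotarev functions [6] also concerns two sets, or two target values.

For three or more channels there are efficient structures, such as polyphase networks [7] and recursive $N$th-band filters [8]. We know of no earlier determination of the least order among *all* recursive banks.

A related gap concerns one rational function with three or more target values. The Gonchar–Rakhmanov–Stahl theory [9], [10] gives exact rates when the extremal set of cuts has a connected complement. For a piecewise constant target, the cuts necessarily disconnect the plane.

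Section II gives the least order of a bank up to an additive constant. Section III extends the prototype theorem of [1] to recursive power complementary banks. Section IV identifies the leading coefficient for separated bands, and Section V treats a single response with $N$ levels. All proofs are in the Appendix.

We borrow several tools: the rational Chebyshev functions of Markov and Achieser [11], the correction of periods in multiply connected domains as in Widom [12], the discretization of a potential at centers of mass as in Totik [13], and the squaring of a power complementary pair used in Linkwitz–Riley crossovers [14]. The new ingredients are the pole distribution that serves all channels at once and the lower bounds.

## II. The Minimal Order of a Recursive Filter Bank

### A. The Design Problem

Let $z=e^{-j2\pi f}$ denote the unit delay, $\mathbb T$ the unit circle, and $\hat{\mathbb C}$ the Riemann sphere.

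A) A *bank* consists of $N\ge2$ rational functions $H_1,\dots,H_N$ without poles on $\mathbb T$. Its *order* is the least $n$ for which

$$H_i=P_i/Q,\qquad \deg P_i\le n,\quad \deg Q\le n,\qquad i=1,\dots,N. \tag{1}$$

The bank is *causal* if it has no poles in $|z|\le1$. Its order is then the number of delays in a minimal realization.

B) The stopband $S_i\ne\mathbb T$ of the $i$th filter is a nonempty finite union of closed arcs of positive length. We assume $S_1\cap\dots\cap S_N=\emptyset$; otherwise a flat composite response excludes high attenuation. Exponents $w_i\ge1$ are fixed. A bank *meets the level* $T$ if

$$|H_i|\le e^{-w_iT}\quad\text{on }S_i,\qquad i=1,\dots,N. \tag{2}$$

C) We consider three composite specifications, each imposed on all of $\mathbb T$:

- A *flat* bank has $\sum_iH_i=1$ and need not be causal.
- An *allpass* bank is causal and has $|\sum_iH_i|=1$.
- A *lossless* (power complementary) bank is causal and has $\sum_i|H_i|^2=1$.

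Each specification implies

$$\sum_i|H_i|\ge1\quad\text{on }\mathbb T. \tag{3}$$

Passbands need no separate treatment. In a flat bank, for example, $|H_i-1|\le(N-1)e^{-T}$ wherever all the other filters are in their stopbands.

### B. The Order Law

Let $g_i(z,\zeta)$ be the Green function of $\hat{\mathbb C}\setminus S_i$, set equal to zero when either argument lies in $S_i$. Let $\chi$ be the chordal distance. For a finite positive measure $\nu$ on $\hat{\mathbb C}$, with total mass $|\nu|$, put

$$G_i^\nu(z)=\int g_i(z,\zeta)\,d\nu(\zeta),\qquad h^\nu(z)=\int\ln\chi(z,\zeta)\,d\nu(\zeta).$$

If $\nu$ counts the poles, then $G_i^\nu(z)$ bounds how far $\ln|H_i(z)|$ can rise above its stopband level. At every frequency some channel must rise to a gain of at least $1/N$. This suggests the constant

$$\kappa=\inf\Big\{|\nu|:\ \max_i\,(G_i^\nu-w_i)\ge0\ \text{ on }\mathbb T\Big\}. \tag{4}$$

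*Definition:* A finite positive measure $\mu$ is *balanced* if $h^\mu$ is finite and continuous and

$$\max_i\,\big(G_i^\mu(z)-w_i\big)=0\qquad\text{for every }z\in\hat{\mathbb C}. \tag{5}$$

**Theorem 1:** Under the assumptions in B), the following hold.

a) A balanced measure exists, and every balanced measure has mass $\kappa$. In particular, $0<\kappa<\infty$.

b) Every bank that satisfies (2) and (3) has order

$$n\ge\kappa\,(T-\ln N). \tag{6}$$

c) There is a constant $K$, depending only on the $S_i$ and $w_i$, such that every level $T>0$ is met by a flat bank, an allpass bank, and a lossless bank, each of order

$$n\le\kappa T+K. \tag{7}$$

These banks have $|H_i|\le1$ on $\mathbb T$. Their coefficients can be taken real if every $S_i$ is symmetric under conjugation.

*Remarks:*

1) Exact flatness costs a bounded number of poles. Suppose that we require only $|\sum_iH_i|\ge1-\eta$ for a fixed $\eta\in(0,1)$. Applying (6) to the filters $H_i/(1-\eta)$ shows that the order is still at least $\kappa T-O(1)$.

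2) The theorem includes the usual specification of [1], in which a stopband covers the transition bands of distant channels. It also includes nonuniform banks and banks with real coefficients.

3) Our proof does not give a useful numerical value for $K$.

## III. The Optimality of Prototype Translated Recursive Banks

Put $\varepsilon=e^{j2\pi/N}$. The problem is *uniform* if $w_i=1$ and $S_i=\varepsilon^iS_0$ for some set $S_0$. A PTFB is a bank with $H_i(z)=H_0(\varepsilon^{-i}z)$.

**Theorem 2:** Suppose that a lossless bank of order $n$ meets the level $T$ in a uniform problem. Then the same level is met by a lossless PTFB of order at most $n$, with

$$H_0(z)=\frac{P(z)}{B(z^N)},\qquad \deg P\le n,\quad\deg B\le n/N. \tag{8}$$

Moreover, for a uniform problem, (7) can be attained by complex PTFB's of all three types.

*Remarks:*

1) The proof uses the averaging idea of [1], applied to the squared magnitudes of the numerators.

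2) The form (8) is the one needed for implementation by a polyphase network and an FFT [7]. Among lossless banks for a uniform problem, imposing this structure loses nothing at any order.

3) The equivalent design problem is linear. One seeks a trigonometric polynomial $p\ge0$ of degree at most $n$ such that $q(z)=\sum_l p(\varepsilon^lz)$ satisfies $q\ge1$ on $\mathbb T$ and $p\le e^{-2T}q$ on $S_0$.

## IV. Filter Banks with Guard Bands

### A. The Capacitance Formula

Let $E_1,\dots,E_N$ be disjoint bands, each a nonempty finite union of closed arcs of positive length. Put $E=\bigcup_iE_i$. In the *guard band problem* the stopbands are $S_i=E\setminus E_i$.

For disjoint compact sets $X$ and $Y$, define

$$\operatorname{cap}(X,Y)=\inf\frac1{2\pi}\iint|\nabla u|^2,$$

where $u$ ranges over continuous Sobolev functions on $\hat{\mathbb C}$ with $u=1$ on $X$ and $u=0$ on $Y$. Let $b_i$ be the continuous function that is harmonic off $E$, equal to $1$ on $E_i$, and equal to $0$ on $E\setminus E_i$. The numbers

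$$C_i=\operatorname{cap}(E_i,\,E\setminus E_i)$$

are the diagonal entries of the capacitance matrix of the conductors $E_1,\dots,E_N$.

**Theorem 3:**

a) For the guard band problem,

$$\kappa=\sum_{i=1}^Nw_iC_i. \tag{9}$$

A balanced measure is the restriction of $\frac1{2\pi}\Delta\max_i w_i(b_i-1)$ to $\hat{\mathbb C}\setminus E$.

b) More generally, let $E_1,\dots,E_N$ be disjoint nonempty compact sets in the plane, each a finite union of nondegenerate continua. Put $\kappa=\sum_iC_i$. Let $\delta_n$ be the infimum of $\max_i\sup_{E\setminus E_i}|H_i|$ over all systems (1) with $\sum_iH_i=1$. Then

$$\frac1{e^{n/\kappa}+N-1}\le\delta_n\le e^{-n/\kappa+o(n)}. \tag{10}$$

The lower bound holds for every system (1) that has no poles on $E$ and satisfies $\sum_i|H_i|\ge1$ there.

*Remarks:*

1) For $N=2$ and $w_i=1$, we recover the classical coefficient $2\operatorname{cap}(E_1,E_2)$.

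2) Let $w_i=1$, and assign each point of the sphere to the band with the largest $b_i$. The balanced measure lies on the boundaries of the resulting cells.

3) Pole sharing saves a factor of exactly two in the leading term. A single filter that is within $e^{-T}$ of $1$ on $E_i$, and within $e^{-T}$ of $0$ on the other bands, needs order $2C_iT+O(1)$. This follows by applying the results to the bank $(H_i,1-H_i)$. Separate realizations of $N$ such filters need $2T\sum_iC_i+O(1)$ poles, whereas the best flat bank needs $T\sum_iC_i+O(1)$.

### B. Uniform Bands

Fix $0<\rho<1$ and $w_i=1$. Let $E_i$ be the arc centered at $\varepsilon^i$ with length $2\pi(1-\rho)/N$. With $\mathsf P_\alpha$ denoting the Legendre function, put

$$\lambda(s)=\frac2\pi\,\sin(\pi s)\,\frac{\mathsf P_{-s}(-\cos\pi\rho)}{\mathsf P_{-s}(\cos\pi\rho)},\qquad 0<s<1. \tag{11}$$

This function is known from the electrostatics of periodic electrodes [15].

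**Theorem 4:** For the uniform guard band problem,

$$\kappa=\sum_{k=1}^{N-1}\lambda(k/N). \tag{12}$$

In particular, $\kappa=\frac2\pi\cot\frac\pi{2N}$ when $\rho=\frac12$. For fixed $N$ and $\rho\to0$,

$$\kappa\sim\frac{2N}{\pi^2}\ln\frac1\rho. \tag{13}$$

Relation (13) also holds if each $S_i$ is enlarged to the whole arc outside $E_i$ and its two adjacent guard bands.

### C. Example

Take $N=16$ and $\rho=\frac12$ in the guard band problem, so that $\kappa\approx6.464$. By (10), a bank of any of the three types needs order at least $75$ to reach an attenuation of 100 dB. Asymptotically, each further 20 dB costs about $14.9$ poles. With separately realized filters of the same passband and stopband accuracy, it costs about $29.8$.

## V. Staircase Composite Responses

An equalizer weights the outputs of a bank by gains $c_i$ and adds them. If the gains are fixed, only the composite response has to be realized, and fewer poles may suffice.

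Let the sets $E_i$ be as in Theorem 3b), with $m$ connected components in total. Let $c_1,\dots,c_N$ be distinct complex numbers. Define

$$e_n=\inf_{\deg r\le n}\ \max_i\ \sup_{E_i}|r-c_i|,$$

where $r$ ranges over complex rational functions. No causality constraint and no bound off $E$ are imposed.

Call a compact set $F\subset\hat{\mathbb C}\setminus E$ *separating* if no component of its complement meets two different sets $E_i$. Put

$$\Gamma=\inf\{\operatorname{cap}(E,F):\ F\text{ separating}\}.$$

**Theorem 5:** We have $0<\Gamma<\infty$. With $\eta=\frac12\min_{i\ne k}|c_i-c_k|$,

$$e_n\ge\eta\exp\Big(-\frac{2n+m-2}{\Gamma}\Big)\quad\text{for all }n,\qquad\text{and}\qquad\lim_{n\to\infty}e_n^{1/n}=e^{-2/\Gamma}. \tag{14}$$

For the uniform bands of Section IV-B, $\Gamma=N\lambda(\frac12)$.

Thus an error $e^{-T}$ requires order $\frac12\Gamma T+o(T)$, whatever the distinct gains are. For uniform bands with $\rho=\frac12$, the leading coefficient is $N/\pi$. Its ratio to the coefficient for the full bank tends to $\pi/4$ as $N$ grows.

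## VI. Conclusions

For fixed stopbands satisfying B), the least order of a flat, allpass or lossless recursive bank is $\kappa T+O(1)$. With guard bands and equal attenuations, $\kappa$ is the trace of the capacitance matrix. For uniform problems, the prototype structure identified in [1] for FIR banks remains optimal: exactly among lossless banks, and up to a bounded number of poles for the other two types.

The additive constant in (7) is not explicit. For staircase responses we have obtained only the leading term of the order, and only for complex rational functions that are unconstrained between the bands.

## Appendix

We use standard potential theory [16]. The letter $K$ denotes constants that depend only on the specification and may change from line to line.

Let $\mathcal L=\Delta/2\pi$, acting on distributions, and let $A$ be the normalized area measure of the sphere. Then $\mathcal Lh^\nu=\nu-|\nu|A$. Let $\omega_i^z$ be harmonic measure on $S_i$ seen from $z$; for $z\in S_i$ it is the unit mass at $z$. Since $S_i$ is regular for the Dirichlet problem, $\omega_i^z$ is weakly continuous in $z$. The function $a_i=G_i^A$ is continuous, vanishes on $S_i$, and is positive elsewhere.

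For $z\ne\zeta$,

$$g_i(z,\zeta)+\ln\chi(z,\zeta)=\int\ln\chi(y,\zeta)\,d\omega_i^z(y)+a_i(z),$$

because the two sides have the same Laplacian and the same mean in $\zeta$. Let $\nu_i=\int\omega_i^\zeta\,d\nu(\zeta)$ be the balayage of $\nu$ onto $S_i$, and define

$$V_i^\nu=h^{\nu_i}+\int a_i\,d\nu.$$

This function is upper semicontinuous, is smooth off $S_i$, and has $\mathcal LV_i^\nu=\nu_i-|\nu|A$. The preceding identity and the symmetry of $g_i$ give

$$G_i^\nu(z)+h^\nu(z)=\int h^\nu\,d\omega_i^z+|\nu|\,a_i(z)=V_i^\nu(z) \tag{15}$$

wherever $h^\nu(z)$ is finite.

**Lemma 1:** Let $\mu$ be balanced. For every finite positive measure $\nu$ there is a point $x\in\bigcup_kS_k$ at which

$$G_i^\nu(x)\le w_i\,|\nu|/|\mu|\qquad\text{for all }i.$$

*Proof:* By (5), $\mu\neq0$. Put $t=|\nu|/|\mu|$. The upper semicontinuous function $u=h^\nu-th^\mu$ attains a finite maximum on $\bigcup_kS_k$, say at $x$. By (15),

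$$G_i^\nu(x)-tG_i^\mu(x)=\int u\,d\omega_i^x-u(x)\le0.$$

Finally, $G_i^\mu(x)\le w_i$. ∎

By an *arc measure* we mean the image of $\varphi(s)\,ds$ under an injective analytic curve $\gamma:[0,1]\to\hat{\mathbb C}$ with nonvanishing derivative, where $\varphi(s)\asymp s^p$ for some integer $p\ge0$. Here $\asymp$ means comparability up to constant factors.

**Lemma 2:** There is a balanced measure $\mu$ that is a finite sum of arc measures. The sets $D_i=\{G_i^\mu=w_i\}$ are compact, cover the sphere, and satisfy $D_i\cap S_i=\emptyset$.

*Proof:* The probability measures on $\hat{\mathbb C}$ form a weakly compact convex set. On this set, $\nu\mapsto h^\nu$ is continuous into $L^1(A)$, and $\nu\mapsto\nu_i$ is weakly continuous. Hence $V_i^\nu$ and $G_i^\nu$ depend continuously on $\nu$ in $L^1(A)$.

Define $\tau=\tau(\nu)$ by

$$\int\max_i\,(G_i^\nu-\tau w_i)\,dA=0.$$

The left side decreases in $\tau$ with slope at most $-1$, so $\tau(\nu)$ is unique and continuous. It is positive, because $\int G_i^\nu\,dA=\int a_i\,d\nu$ and $\sum_ia_i>0$ everywhere. The last inequality uses $\bigcap_iS_i=\emptyset$.

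Now put

$$\Phi(\nu)=A+\mathcal L\max_i\,\big(V_i^\nu-\tau(\nu)w_i\big).$$

The inequality $\mathcal LV\ge-A$ is preserved under finite maxima, and a Laplacian on the sphere has total mass zero. Thus $\Phi$ maps probability measures continuously to probability measures. By the Schauder–Tychonoff theorem it has a fixed point $\nu$.

At the fixed point, $\max_i(V_i^\nu-\tau w_i)-h^\nu$ has zero Laplacian. It has zero mean by the choice of $\tau$, so it vanishes almost everywhere. Both terms are locally subharmonic after the addition of a smooth function, so they agree everywhere. With $\mu=\nu/\tau$ we obtain

$$h^\mu=\max_i\,(V_i^\mu-w_i). \tag{16}$$

Every point lies outside some $S_i$, so $h^\mu$ is finite. Equation (5) now follows from (15) and (16).

Fix a point $z_0$. If $z_0\in S_k$, then $V_k^\mu(z_0)-w_k=h^\mu(z_0)-w_k<h^\mu(z_0)$. The maximum in (16) is therefore attained by a function that is smooth near $z_0$. By upper semicontinuity, no index $k$ with $z_0\in S_k$ attains it anywhere near $z_0$. Hence $h^\mu$ is continuous, and the assertions about $D_i$ follow.

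It also follows that, near $z_0$, we have $\mu=\mathcal L\max_i u_i$ for finitely many distinct harmonic functions $u_i$. A difference $u_i-u_k$ that vanishes at $z_0$ has the form $\operatorname{Re}\phi^{p+1}$ with $\phi$ conformal. Its zero set consists of regular analytic arcs issuing from $z_0$, and its gradient at distance $s$ from $z_0$ has size $\asymp s^p$. In a small neighborhood, any two of the arcs so obtained either coincide or meet only at $z_0$.

Between consecutive arcs the maximum is a single $u_i$. On an arc separating $u_i$ from $u_k$, the density of $\mu$ is $|\nabla(u_i-u_k)|/2\pi$. There is no atom at $z_0$, since $h^\mu$ is finite. By compactness, the support of $\mu$ is a finite graph of such arcs. Subdividing its edges completes the proof. ∎

Lemmas 1 and 2 prove Theorem 1a). Indeed, a balanced $\mu$ is admissible in (4), and Lemma 1 gives $|\nu|\ge|\mu|$ for every admissible $\nu$.

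**Lemma 3:** Let $\mu$ and $D_i$ be as in Lemma 2. For every $t\ge1$ there is a sum $\nu$ of at most $\kappa t+K$ unit masses, all off $\mathbb T$, such that

$$G_i^\nu\ge tw_i-K\quad\text{on }D_i,\qquad i=1,\dots,N.$$

*Proof:* Let $\sigma$ be one of the arc measures composing $\mu$, regarded as a measure on $[0,1]$. Put $q=\lceil t|\sigma|\rceil$ and $\sigma'=q\sigma/|\sigma|$, so that $\sigma'\ge t\sigma$. Cut $[0,1]$ into consecutive intervals $I_1,\dots,I_q$ of unit $\sigma'$-mass, and let $s_k$ be their centers of mass. For a function $\psi$ on $[0,1]$, write

$$\mathcal E(\psi)=\sum_{k=1}^q\Big(\psi(s_k)-\int_{I_k}\psi\,d\sigma'\Big).$$

We claim that $\mathcal E\big(g_i(z,\gamma(\cdot))\big)\ge-K$ for $z\in D_i$. Write $g_i(z,\zeta)=\phi_z(\zeta)-\ln\chi(z,\zeta)$, and treat the two terms separately.

Up to a constant, $\phi_z$ is the potential of $\omega_i^z$, so its gradient is bounded away from $S_i$. Near $S_i$, the functions $g_i(z,\cdot)$ with $z\in D_i$ are uniformly bounded, harmonic off $S_i$, and zero on $S_i$. Reflection, preceded by a square root map at the endpoints, gives

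$$|\nabla\phi_z(\zeta)|\le K\,d(\zeta)^{-1/2},$$

where $d$ is the distance to the endpoints of $S_i$. This bound is integrable along $\gamma$. Hence $\phi_z\circ\gamma$ has uniformly bounded variation, and $|\mathcal E(\phi_z\circ\gamma)|\le K$.

Next let $\psi(s)=\ln\chi(z,\gamma(s))$. Let $\gamma(s_*)$, with $s_*\in I_l$, be a point of the arc nearest to $z$, and let $d_*$ be its distance from $z$. Then

$$\chi(z,\gamma(s))\asymp d_*+|s-s_*|,\qquad|\psi''(s)|\le K|s-s_*|^{-2}.$$

With $\beta=1/(p+1)$, we have $|I_k|\asymp k^{\beta-1}q^{-\beta}$. The density of $\sigma'$ on $I_k$ is at most $K/|I_k|$. Every term of $\mathcal E(\psi)$ is therefore at most

$$K+\frac K{|I_k|}\int_{I_k}\ln\Big(1+\frac{|I_k|}{|s-s_*|}\Big)ds,$$

which is bounded.

If $|k-l|\ge2$, adding the lengths of the intervening intervals gives

$$\operatorname{dist}(s_*,I_k)\ge K^{-1}\min(|k-l|,k)\,|I_k|.$$

In the Taylor expansion of $\psi$ about $s_k$, the linear term integrates to zero. The $k$th term of $\mathcal E(\psi)$ is thus at most $K(|k-l|^{-2}+k^{-2})$. Summing gives $\mathcal E(\psi)\le K$, which proves the claim.

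Let $\nu$ count the points $\gamma(s_k)$ for all the arc measures. Since $g_i\ge0$, we obtain $G_i^\nu\ge tG_i^\mu-K=tw_i-K$ on $D_i$. Finally, $\min(g_i,tw_i)$ is uniformly continuous on $D_i\times\hat{\mathbb C}$. Points lying on $\mathbb T$ can therefore be moved slightly, at the cost of increasing $K$ by one. ∎

**Lemma 4:** Let $\nu$ be a finite sum of unit masses off $\mathbb T$. For each $i$ there is a rational function $R_i$ such that

$$|R_i|\le1\ \text{ on }S_i,\qquad|R_i|\ge\cosh G_i^\nu\ \text{ on }\mathbb T\setminus S_i.$$

Its poles, counted with multiplicity, are the points of $\nu$ and at most $K$ further points off $\mathbb T$.

*Proof:* Let $S_i$ consist of $m$ disjoint arcs, with harmonic measures $v_1,\dots,v_m$. The harmonic conjugate of $g_i(\cdot,\zeta)$ has period $2\pi v_l(\zeta)$ around the $l$th arc. We first add points to make all periods multiples of $2\pi$. Nothing is needed if $m=1$.

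Otherwise put $v=(v_1,\dots,v_{m-1})$. No nontrivial combination of its components is constant in the unit disc. Hence the directional derivatives of $v$, taken over all points of the disc, span $\mathbb R^{m-1}$. The sums $v(\xi_1)+\dots+v(\xi_{m-1})$ with $|\xi_l|<1$ therefore cover a ball, and sums with a fixed larger number of terms cover a unit cube. So we can add at most $K$ points to $\nu$ and obtain a measure $\nu'$ for which $\int v_l\,d\nu'$ is an integer for every $l<m$. The same then holds for $l=m$, because $\sum_lv_l=1$.

There is now a single-valued meromorphic function $\Psi$ on $\hat{\mathbb C}\setminus S_i$ with $\ln|\Psi|=G_i^{\nu'}$. The function

$$\Psi^*(z)=1\big/\,\overline{\Psi(1/\bar z)}$$

is holomorphic there and bounded by one. Since $|\Psi|=1$ on both sides of $S_i$, the boundary value of $\Psi^*$ on either side equals that of $\Psi$ on the other side.

Thus $R_i=(\Psi+\Psi^*)/2$ extends across the open arcs, and it is bounded near their endpoints. It is rational, has the poles of $\Psi$, and is bounded by one on $S_i$. On $\mathbb T\setminus S_i$ the numbers $\Psi$ and $\Psi^*$ have the same argument, so $|R_i|=\cosh G_i^{\nu'}\ge\cosh G_i^\nu$. ∎

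*Proof of Theorem 1:* Part a) was proved above.

For b), let $\nu$ count the zeros of $Q$, with $n-\deg Q$ of them placed at infinity. The function $\ln|H_i|-G_i^\nu$ is subharmonic off $S_i$. By the maximum principle,

$$\ln|H_i|\le-w_iT+G_i^\nu. \tag{17}$$

At the point $x$ given by Lemma 1,

$$1\le\sum_i|H_i(x)|\le\sum_ie^{-w_i(T-n/\kappa)}.$$

If $n/\kappa<T$, the last sum is at most $Ne^{-(T-n/\kappa)}$, which gives (6). Otherwise (6) is immediate.

For c), take $\nu$ from Lemma 3 and $R_i$ from Lemma 4. Write $e^{-tw_i}R_i=P_i/Q_0$, where $Q_0$ has no zeros on $\mathbb T$ and all degrees are at most $n\le\kappa t+K$. Since the sets $D_i$ cover $\mathbb T$, there is a constant $c\in(0,1/e]$, independent of $t$, such that

$$\sum_k|P_k|^2\ge c^2|Q_0|^2>0\quad\text{on }\mathbb T.$$

The Fejér–Riesz theorem gives a polynomial $Q$ of degree at most $n$, without zeros in $|z|\le1$, such that $|Q|^2=\sum_k|P_k|^2$ on $\mathbb T$. The bank $P_i/Q$ is lossless, and $|P_i/Q|\le e^{-tw_i}/c$ on $S_i$. The choice $t=T+\ln(1/c)$ proves (7) for lossless banks.

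If the stopbands are symmetric, replace each $|P_i(z)|^2$ by $|P_i(z)|^2+|P_i(\bar z)|^2$. This preserves the inequalities $|P_i|^2\le e^{-2w_iT}\sum_k|P_k|^2$ on $S_i$. The new polynomials and their sum have real spectral factors.

For the other two types, start from a lossless bank $P_i/Q$ that meets the level $T/2$, with degrees at most $d\le\kappa T/2+K$. Put $P^\#(z)=z^d\,\overline{P(1/\bar z)}$. Then $\sum_iP_iP_i^\#=QQ^\#$. The banks

$$\frac{P_iP_i^\#}{QQ^\#}\qquad\text{and}\qquad\frac{P_iP_i^\#}{Q^2} \tag{18}$$

are flat and allpass, respectively. Both have order at most $2d$ and magnitudes $|P_i/Q|^2\le1$ on $\mathbb T$, so both meet the level $T$. ∎

*Proof of Theorem 2:* Let $P_i/Q$ be the given bank, in lowest terms. On $\mathbb T$ define

$$p(z)=\sum_i|P_i(\varepsilon^iz)|^2,\qquad q(z)=\sum_i|Q(\varepsilon^iz)|^2>0.$$

Then $p\le e^{-2T}q$ on $S_0$. Losslessness gives $\sum_lp(\varepsilon^{-l}z)=q(z)$. Also, $q$ is a trigonometric polynomial in $z^N$ of degree at most $n/N$. Spectral factorization gives $p=|P|^2$ and $q=|B(z^N)|^2$, with $B$ free of zeros in the closed unit disc. This proves (8).

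Apply (18) to such a bank, with $d$ rounded up to a multiple of $N$. The first bank in (18) equals $|H_0(\varepsilon^{-i}z)|^2$ on $\mathbb T$. The second is obtained from it by the factor $Q^\#/Q$, which is a function of $z^N$. Both are PTFB's. ∎

*Proof of Theorem 3:* The argument for a) works equally for the sets in b). These sets are regular, so (15), Lemma 1 and (17) remain valid, with Green functions taken componentwise.

Put $u_i=w_i(b_i-1)$ and $u=\max_iu_i$. In a neighborhood of $E_i$ we have $u=u_i$, and off $E$ the function $u$ is subharmonic. Hence the restriction $\mu$ of $\mathcal Lu$ to $\hat{\mathbb C}\setminus E$ is a positive measure with compact support disjoint from $E$. Its potential is continuous because $u$ is.

The function $w_i+u_i-u$ is continuous, vanishes on $S_i=E\setminus E_i$, and is constant near $E_i$. Off $S_i$, applying $\mathcal L$ to it gives $-\mu$. Therefore

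$$G_i^\mu=w_i+u_i-u, \tag{19}$$

and $\mu$ is balanced. The total mass of $\mathcal Lu$ is zero, and the charge $-\mathcal Lb_i(E_i)$ equals $C_i$. Hence $|\mu|=\sum_iw_iC_i$, which proves a).

For b), take $w_i=1$, and suppose that $|H_i|\le\delta$ on $S_i$ for all $i$. Apply Lemma 1 to the poles. The resulting point $x$ lies in some $E_k$. By (17), $|H_k(x)|\le\delta e^{n/\kappa}$, and each of the other filters is at most $\delta$ there. This gives the lower bound in (10).

For the upper bound, choose $n$ points on $S_i$ whose normalized counting measures tend weakly to $\mu_i/\kappa$. Let $P_i$ have these zeros. After a suitable scaling of $P_i$, the functions

$$\frac\kappa n\ln|P_i(z)|-\frac\kappa2\ln(1+|z|^2)$$

converge to $V_i^\mu$ uniformly on $E_i$. By the principle of descent and the continuity of $V_i^\mu$, they are at most $V_i^\mu+o(1)$ uniformly on $E$. For $k\ne i$, (15) and (19) give $V_i^\mu-V_k^\mu=-1$ on $E_k$. Thus $|P_i/P_k|\le e^{-n/\kappa+o(n)}$ on $E_k$, and we take $H_i=P_i/\sum_lP_l$. ∎

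*Proof of Theorem 4:* The capacitance matrix $[-\mathcal Lb_k(E_i)]$ is circulant and annihilates the constant vector. We compute its other eigenvalues by the Legendre series method of [15].

Write $z=e^{j(x+jy)/N}$ and $\theta=\pi(1-\rho)$. The bands become the intervals $|x-2\pi l|\le\theta$ on the line $y=0$. Let

$$W(x)=\sum_{m\ge0}\mathsf P_m(\cos\theta)\,e^{j(m+1/2)x}.$$

By the generating function of the Legendre polynomials, $W=(2\cos x-2\cos\theta)^{-1/2}$ for $|x|<\theta$, and $W=j(2\cos\theta-2\cos x)^{-1/2}$ for $\theta<x<2\pi-\theta$.

For $s=k/N$ with $0<k<N$, define

$$U=\sum_{m\ge0}\mathsf P_m(\cos\theta)\left[\frac{e^{(m+s)(jx-|y|)}}{m+s}+\frac{e^{(m+1-s)(-jx-|y|)}}{m+1-s}\right].$$

The series converges absolutely. It defines a continuous function of $z$ that is harmonic off $\mathbb T$ and satisfies $U(x+2\pi,y)=e^{j2\pi s}U(x,y)$. On $y=0+$,

$$U_x=-2e^{j(s-1/2)x}\operatorname{Im}W,\qquad-U_y=2e^{j(s-1/2)x}\operatorname{Re}W.$$

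Hence $U$ is harmonic across the guard bands and has a constant value $U_0e^{j2\pi sl}$ on the $l$th band.

The Mehler–Dirichlet formula states that

$$\int_{-\theta}^{\theta}e^{j(s-1/2)x}\,W(x)\,dx=\pi\,\mathsf P_{-s}(\cos\theta).$$

The charge $-\mathcal LU$ of the band $|x|\le\theta$ is therefore $2\mathsf P_{-s}(\cos\theta)$. Integrating $U_x$ over one guard band, and using the same formula with $\pi-\theta$, gives $U_0=\pi\mathsf P_{-s}(-\cos\theta)/\sin\pi s$. The ratio of the charge to $U_0$ is $\lambda(s)$. Summing the eigenvalues proves (12).

For $\rho=\frac12$ the Legendre functions cancel, and $\sum_k\sin(\pi k/N)=\cot(\pi/2N)$. As $\rho\to0$,

$$\mathsf P_{-s}(\cos\pi\rho)\to1,\qquad\mathsf P_{-s}(-\cos\pi\rho)\sim\frac2\pi\sin(\pi s)\ln\frac1\rho.$$

Together with $\sum_k\sin^2(\pi k/N)=N/2$, this gives (13).

Finally, use tildes for the problem with enlarged stopbands. Clearly $\tilde\kappa\ge\kappa$. For the measure $\mu$ of Theorem 3,

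$$\tilde G_i^\mu(z)=G_i^\mu(z)-\int G_i^\mu\,d\tilde\omega_i^z.$$

Let $z$ lie in $E_i$ or in an adjacent guard band. The integrand is at most one, and it vanishes on $\tilde S_i$ except on the other guard bands. These shrink to points at a positive distance from $z$, so the integral tends to zero uniformly as $\rho\to0$.

On the guard band between $E_i$ and $E_{i+1}$, we have $b_i+b_{i+1}\to1$ uniformly. For small $\rho$, the largest $b_k$ there is one of these two, and (19) gives $G_k^\mu=1$ for that index. Also $G_i^\mu=1$ on $E_i$. Thus $\max_i\tilde G_i^\mu\ge1-o(1)$ on $\mathbb T$, and (4) gives $\tilde\kappa\le(1+o(1))\kappa$. ∎

*Proof of Theorem 5:* Separating sets exist, so $\Gamma<\infty$. Let $F$ be separating, and let $u$ be admissible for $\operatorname{cap}(E,F)$. Change the sign of $u$ on the components of $\hat{\mathbb C}\setminus F$ that meet $E_1$. The new function has the same energy and equals $-1$ on $E_1$ and $1$ on $E\setminus E_1$. Hence $\Gamma\ge4C_1>0$.

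Suppose that $\deg r\le n$ and $|r-c_i|\le\delta$ on $E_i$ for all $i$, where $0<\delta<\eta$. Then $r$ is not constant. For each $i$, take the components of $\{|r-c_i|<\eta\}$ that meet $E_i$. Altogether there are at most $m$ such components, and they are pairwise disjoint.

Each component $U$ is mapped properly onto a disc, with some degree $d_U$. Its Euler characteristic is at most one. By the Riemann–Hurwitz formula it contains at least $d_U-1$ critical points, counted with multiplicity. Since $r$ has at most $2n-2$ critical points,

$$\sum_Ud_U\le2n-2+m.$$

The complement $F$ of these components is separating. Put $u=0$ on $F$. On a component belonging to $c_i$, put

$$u=\min\left\{1,\ \frac{\ln(\eta/|r-c_i|)}{\ln(\eta/\delta)}\right\}.$$

Then $u=1$ on $E$. Changing variables by $r$ in each component gives

$$\Gamma\le\frac1{2\pi}\iint|\nabla u|^2=\frac{\sum_Ud_U}{\ln(\eta/\delta)}\le\frac{2n+m-2}{\ln(\eta/\delta)}.$$

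This proves the inequality in (14).

For the limit we use the following theorem of Prokhorov [17], which extends work of Parfenov [18]. *Let $E$ and $F$ be disjoint compact sets in $\hat{\mathbb C}$, and let $f$ be holomorphic on the open set $\hat{\mathbb C}\setminus F$. Then the errors $e_n$ of best uniform rational approximation to $f$ on $E$ satisfy*

$$\limsup_{n\to\infty}\,(e_1e_2\cdots e_n)^{1/n^2}\le e^{-1/\operatorname{cap}(E,F)}.$$

For a separating $F$, let $f=c_i$ on the components of the complement that meet $E_i$, and let $f=0$ on the others. Apply the theorem and take the infimum over $F$. With $\alpha_k=\ln e_k+2k/\Gamma$, this gives $\sum_{k\le n}\alpha_k\le o(n^2)$.

The inequality in (14) gives $\alpha_k\ge-K$. Fix $0<\vartheta<1$. Since $e_k$ is nonincreasing, $\alpha_k\ge\alpha_n-2\vartheta n/\Gamma$ for $(1-\vartheta)n\le k\le n$. Consequently

$$\lfloor\vartheta n\rfloor\,(\alpha_n-2\vartheta n/\Gamma)\le\sum_{k\le n}(\alpha_k+K)=o(n^2).$$

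Letting $n\to\infty$ and then $\vartheta\to0$ shows that $\alpha_n=o(n)$. This is the limit in (14).

For uniform bands, cut the sphere along $E$ and along the rays through the band centers. This produces $N$ conformal rectangles, each with its two ends on consecutive bands. Normalize each to have length one and height $M$. A power map shows that $M$ does not depend on $N$. For $N=2$ we have $\operatorname{cap}(E_1,E_2)=2M/2\pi$, so (12) gives $M=\pi\lambda(\frac12)/2$.

Every segment joining the two ends of a rectangle meets any separating set $F$. Along it, an admissible $u$ passes from $1$ to $0$ and back to $1$. By the Cauchy–Schwarz inequality, $\iint|\nabla u|^2\ge4M$ in each rectangle. Equality holds when $F$ is the union of the closed rays through the centers of the guard bands and $u$ is linear on each half of each rectangle. These pieces agree along the cuts by symmetry. Therefore $\Gamma=4NM/2\pi=N\lambda(\frac12)$. ∎
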